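\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\lmax}{\lambda_{\max}}

\begin{document}

\title[Joint numerical range of overlapping SYK models]{Ground state energies of SYK models with partial interactions, mixed $q$-Gaussian norms and an eikonal equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

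\begin{abstract}
We study which energies SYK Hamiltonians on overlapping sets of fermions can take in a common state. We consider a fixed number of systems of $n$ fermions each, with even interaction lengths comparable to $r$, where $1\ll r\ll\sqrt n$, and with convergent length ratios and overlap fractions. The limiting joint distribution is then that of independent Gaussians, whatever the overlaps are. We show that the largest eigenvalue of any fixed linear combination, divided by $\sqrt{2n}/r$, converges to the distance from the origin to infinity in an explicit conformally flat metric. Thus the rescaled joint numerical range converges to a convex body, and this body determines the limiting pairwise overlaps. For two systems of equal interaction length, the trade-off between the two energies changes its form when the systems share exactly half of their fermions. The same distance gives the sharp asymptotic norm of linear combinations in the associated mixed $q$-Gaussian systems as $q_{i,j}\to1$.
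\end{abstract}

\maketitle

\section{Introduction}

The Sachdev--Ye--Kitaev (SYK) model \cite{SY93,Ki15} is a random homogeneous polynomial in Majorana fermions, that is, in self-adjoint matrices $\psi_x$ with $\psi_x\psi_y+\psi_y\psi_x=2\delta_{x,y}$. Feng, Tian and Wei \cite{FTW19} showed that its limiting spectral distribution is $q$-Gaussian, and Pluma and Speicher \cite{PS22} proved the multivariate version. Recently, Liu and Shen \cite{LS26} considered several models which share only part of their fermions. We recall their setting for even interaction lengths.

Fix $d\in\N$. For $k\in[d]=\{1,\dots,d\}$, let $A_k=A_{k,n}\subset\N$ have $n$ elements, let $r_k=r_{k,n}$ be even, and put
\begin{equation}\label{eq:model}
H_k=\binom{n}{r_k}^{-1/2}\sum_{R\subset A_k,\ |R|=r_k}J_{k,R}\,\Gamma_R,
\qquad
\Gamma_{\{x_1<\dots<x_{m}\}}=(\sqrt{-1})^{m/2}\psi_{x_1}\cdots\psi_{x_m}.
\end{equation}
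The couplings $J_{k,R}$ are independent real random variables with mean $0$ and variance $1$. Under moment assumptions, and if $r_k/n\to0$, it is proved in \cite{LS26} that $(H_1,\dots,H_d)$ converges in distribution to the mixed $q$-Gaussian system with
\[
q_{i,j}=e^{-2\lambda_{i,j}},\qquad \lambda_{i,j}=\lim_{n\to\infty}\frac{r_ir_j\,|A_i\cap A_j|}{n^2}.
\]
If all $r_k\ll\sqrt n$, then every $q_{i,j}$ equals $1$. The limit consists of commuting independent Gaussians and retains nothing of the overlaps.

The extreme eigenvalues live on a larger scale. For one model with Gaussian couplings and even length $1\ll r\ll\sqrt n$, Basu, Kothari and Midha \cite{BKM26} proved that the largest eigenvalue is $(1+o(1))\sqrt{2n}/r$. He \cite{He26} determined its asymptotics for every even $4\le r\le n-4$. Models on disjoint sets commute, so they can be extremized simultaneously. Two models of equal length on the same set cannot, since $H_1+H_2$ has the law of $\sqrt2H_1$ for Gaussian couplings. This leads to the following question.

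\medskip
{\bf Question:} Which energies can partially overlapping SYK models have in one and the same state?
\medskip

In other words, we ask for the joint numerical range
\[
W_n=\{(\Tr\sigma H_1,\dots,\Tr\sigma H_d)\mid \sigma\text{ is a density matrix}\}\subset\R^d .
\]
Its support function is $t\mapsto\lmax(H(t))$, where $H(t)=\sum_kt_kH_k$. The ground state energy of $H(t)$ is $-\lmax(H(-t))$.

We work under the following assumption. There is a sequence $r=r_n$ such that
\begin{equation}\label{eq:regime}
r\to\infty,\qquad h:=\frac{r^2}{n}\to0,\qquad
\Lambda^{(n)}_{i,j}:=\frac{r_ir_j}{r^2}\cdot\frac{|A_i\cap A_j|}{n}\to\Lambda_{i,j}<\infty,\qquad\Lambda_{i,i}>0 .
\end{equation}
We call a real symmetric matrix \emph{admissible} if it is positive semidefinite and has nonnegative entries and a positive diagonal. The matrix $\Lambda$ in \eqref{eq:regime} is admissible, since $\Lambda^{(n)}$ is a Gram matrix of nonnegative functions.

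\begin{definition}
Let $\Lambda$ be admissible, and choose $v_1,\dots,v_d\in\R^d$ with $\langle v_i,v_j\rangle=\Lambda_{i,j}$. For $t\in\R^d$ and a path $\gamma$ in $\R^d$, put
\[
V_t(x)=\sum_{k=1}^dt_k^2e^{-2\langle v_k,x\rangle},\qquad
\len_t(\gamma)=\int\sqrt{V_t(\gamma(u))}\,|\gamma'(u)|\,du .
\]
Let $L_\Lambda(t)$ be the infimum of $\len_t(\gamma)$ over all locally Lipschitz $\gamma:[0,\infty)\to\R^d$ with $\gamma(0)=0$ and $|\gamma(u)|\to\infty$. Let
\[
K_\Lambda=\{z\in\R^d\mid\langle t,z\rangle\le L_\Lambda(t)\text{ for all }t\in\R^d\}.
\]
\end{definition}

Thus $L_\Lambda(t)$ is the distance from $0$ to infinity in the metric $V_t(x)|dx|^2$. Two choices of the $v_k$ differ by an orthogonal map, so the choice does not matter. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $d$ be fixed and let the $r_k$ be even. Assume \eqref{eq:regime}, and assume that $\E|J_{k,R}|^3$ is bounded uniformly in $k,R,n$. Then $L_\Lambda$ is a norm, and for every $t\in\R^d$,
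\[
\frac{r}{\sqrt{2n}}\,\lmax\Big(\sum_{k=1}^dt_kH_k\Big)\longrightarrow L_\Lambda(t)
\]
in probability. Moreover, $\frac{r}{\sqrt{2n}}W_n\to K_\Lambda$ in Hausdorff distance, in probability. For Gaussian couplings both limits hold almost surely.
\end{theorem}

For $d=1$ we have $L_\Lambda(t)=|t|/\sqrt{\Lambda_{1,1}}$, which is the result of \cite{BKM26}. For $d\ge2$, the theorem shows that only pairwise overlaps matter. Conversely, all of them can be recovered from the limit.

\begin{theorem}\label{thm:body}
Let $\Lambda$ be admissible and write $L=L_\Lambda$.
\begin{enumerate}
\item At every point of differentiability, $L$ satisfies the eikonal equation
\begin{equation}\label{eq:eikonal}
\sum_{i,j}\Lambda_{i,j}\,(t_i\partial_iL)(t_j\partial_jL)=|t|^2 .
\end{equation}
\item The body $K_\Lambda$ determines $\Lambda$.
\item For $t\ne0$ we have $L(t)\ge|t|^3\big(\sum_{i,j}\Lambda_{i,j}t_i^2t_j^2\big)^{-1/2}$. Equality holds if $\sum_j\Lambda_{k,j}t_j^2$ is the same for all $k$ with $t_k\neq0$.
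\item We have $\max_{z\in K_\Lambda}|z|^2=1/\min_p\langle p,\Lambda p\rangle$, where $p$ runs over probability vectors.
\end{enumerate}
\end{theorem}

The eikonal equation also gives the sharp trade-off between two systems. Suppose that $H_1$ is nearly extremized. How much energy is left for $H_2$?

\begin{theorem}\label{thm:half}
In Theorem~\ref{thm:main}, let $d=2$, $r_1=r_2=r$ and $|A_1\cap A_2|/n\to\theta\in(0,1]$. For every $\delta\in(0,1)$,
\[
\frac{r}{\sqrt{2n}}\max\{\Tr\sigma H_2\mid\Tr\sigma H_1\ge(1-\delta)\lmax(H_1)\}
\]
converges in probability to a number $\phi_\theta(\delta)$. Here $\sigma$ runs over density matrices. As $\delta\to0$,
\[
\phi_\theta(\delta)\sim
\begin{cases}
c_\theta\,\delta^{\theta}, & 0<\theta<1/2,\\[2pt]
\sqrt{2\delta\log(1/\delta)}, & \theta=1/2,\\[2pt]
\sqrt{2\delta/(2\theta-1)}, & 1/2<\theta\le1,
\end{cases}
\]
for some $c_\theta\in(0,\infty)$.
\end{theorem}

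In particular, any fixed positive overlap forces $H_2$ to have energy $o(\sqrt n/r)$ in the extremal states of $H_1$, even if $H_2$ has almost all of its fermions to itself.

The norm $L_\Lambda$ also appears if one first passes to the limit of \cite{LS26} and then lets $q_{i,j}\to1$.

\begin{theorem}\label{thm:q}
Let $\Lambda$ be admissible, let $0<h\le1$, and let $(s_k)_{k\in[d]}$ be the mixed $q$-Gaussian system with $q_{i,j}=e^{-2h\Lambda_{i,j}}$. There is a constant $C$, depending only on $\Lambda$, such that for all $t\in\R^d$,
\[
L_\Lambda(t)\le\sqrt{\frac h2}\,\Big\|\sum_kt_ks_k\Big\|\le(1+Ch)L_\Lambda(t).
\]
\end{theorem}

For Khintchine inequalities in the $\varepsilon$-free case, where $q_{i,j}\in\{0,1\}$, see \cite{CM25,OTY25}.

Let us describe the relation to earlier work. In physics, the SYK model with long interactions is described by a Liouville equation \cite{MS16}. This description was extended to sums of models on the same fermions in \cite{JY19,AGS22}, and to two kinds of chords with general crossing weights by Berkooz, Brukner, Jia and Mamroud \cite{BBJM24}. The Euler--Lagrange equation \eqref{eq:EL} below is the translation invariant form of such saddle point equations, so the value of $L_\Lambda$ agrees with what these non-rigorous methods suggest. For two lengths on the same fermions, a change in the zero temperature entropy at length ratio $1/2$ was observed numerically in \cite{AGS22}. In Theorem~\ref{thm:half} the overlap takes the place of that ratio.

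On the rigorous side, we use the creation and annihilation operators of \cite{BKM26} (see also \cite{BKNPW26}) and a several-system version of a moment comparison from \cite{He26}. The upper bounds in these works rest on a single commutation relation, which is close to that of one $q$-oscillator. For overlapping systems there are $d$ coupled oscillators. Our new step is to damp the couplings fermion by fermion, and to bound the \emph{gradient} of the top eigenvalue with respect to the damping. Every path to infinity then gives an upper bound, and the best path matches a lower bound from chord diagrams. To reach all $r\ll\sqrt n$ we also need a new operator estimate, Lemma~\ref{lem:remainder}.

The paper is organized as follows.

In Section 2, we prove Theorem~\ref{thm:q}. Both main ideas appear there in their simplest form.

In Section 3, we study the body $K_\Lambda$ and prove Theorems~\ref{thm:body} and~\ref{thm:half}.

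In Section 4, we deduce Theorem~\ref{thm:main} from two key lemmas. These are proved in Section 5, which ends with comments and questions.

\section{Mixed $q$-Gaussian System}

Throughout this section $\Lambda$ is admissible and $L=L_\Lambda$. For $t,x\in\R^d$ we write $t^x=(t_ke^{-\langle v_k,x\rangle})_k$, so that $V_t(x)=|t^x|^2$. We begin with two elementary lemmas.

\begin{lemma}\label{lem:paths}
There is a constant $C_\Lambda$ such that the following holds for every $t$.
\begin{enumerate}
\item If $\gamma$ is a Lipschitz path from $0$ to $x$, then $L(t)\le\len_t(\gamma)+C_\Lambda\sqrt{V_t(x)}$.
\item For every $\eta>0$ there is a Lipschitz path $\gamma:[0,1]\to\operatorname{span}\{v_k\mid t_k\ne0\}$ with $\gamma(0)=0$, $\len_t(\gamma)\le L(t)+\eta$ and $V_t(\gamma(1))\le\eta^2$.
\end{enumerate}
In particular, $L(t)$ depends only on the entries $\Lambda_{i,j}$ with $t_it_j\ne0$.
\end{lemma}

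\begin{proof}
Let $e$ be the unit vector in the direction of $\sum_kv_k$. Admissibility gives $\mu=\min_k\langle v_k,e\rangle>0$. The ray from $x$ in direction $e$ has length at most $\sqrt{V_t(x)}/\mu$, which proves (1).

A path to infinity has infinite Euclidean length. If its $\len_t$ is finite, then $\inf V_t=0$ along it. Take a nearly optimal path, stop it at a point where $V_t\le\eta^2$, and project it orthogonally to the span. The projection preserves $V_t$ and does not increase the length. This proves (2).
\end{proof}

\begin{lemma}\label{lem:virial}
Let $\K=\bigoplus_{m\ge0}\K_m$ be an orthogonal sum of finite-dimensional Hilbert spaces, and let $\Pi$ be the projection onto $\K_{\le p}=\bigoplus_{m\le p}\K_m$. Let $a$ be an operator which lowers the degree by one. If $\Phi\in\K_{\le p}$ is a unit eigenvector of $\Pi(a+a^*)\Pi$, then
\[
\|a\Phi\|\le\|a^*\Phi\| .
\]
\end{lemma}

\begin{proof}
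Let $F$ be the eigenvalue. Then $\Pi a^*\Phi=F\Phi-a\Phi$ and $F=2\operatorname{Re}\langle\Phi,a\Phi\rangle$. Hence
\[
\|\Pi a^*\Phi\|^2=F^2-2F\operatorname{Re}\langle\Phi,a\Phi\rangle+\|a\Phi\|^2=\|a\Phi\|^2.\qedhere
\]
\end{proof}

Conjugation by $(-1)^{\deg}$ shows that the spectrum of $\Pi(a+a^*)\Pi$ is symmetric, so its largest eigenvalue is its norm. We also use the following standard fact. If $X(u)$ is a Lipschitz path of Hermitian matrices, then $\lmax(X(u))$ is Lipschitz, and for almost every $u$,
\begin{equation}\label{eq:HF}
\frac{d}{du}\lmax(X(u))=\langle\Phi,X'(u)\Phi\rangle
\end{equation}
for every top unit eigenvector $\Phi$ of $X(u)$. Indeed, $\lmax(X(\cdot))-\langle\Phi,X(\cdot)\Phi\rangle$ has a minimum at $u$.

Now let $q_{i,j}=e^{-2h\Lambda_{i,j}}$. The mixed $q$-Fock space of Bo\.zejko and Speicher \cite{BS94} is graded as in Lemma~\ref{lem:virial}. It carries creation operators $l_k$, which raise the degree by one and satisfy
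\[
l_i^*l_j=\delta_{i,j}+q_{i,j}\,l_jl_i^* .
\]
Induction on the degree gives $\|l_k\|^2\le(1-q_{k,k})^{-1}$. Put $s_k=l_k+l_k^*$ and $s(t)=\sum_kt_ks_k$, and let $\tau$ be the vacuum state. The odd moments of $s(t)$ vanish, and by \cite[Section 2]{LS26},
\begin{equation}\label{eq:moments}
\tau(s(t)^{2m})=\sum_{\pi\in\mathcal P_2(2m)}\ \sum_{k_1,\dots,k_m\in[d]}\ \prod_{i=1}^mt_{k_i}^2\prod_{\{i,j\}\in E(\pi)}q_{k_i,k_j}.
\end{equation}
Here $\mathcal P_2(2m)$ is the set of pair partitions of $[2m]$, the blocks of $\pi$ are numbered by $[m]$, and $E(\pi)$ is the set of crossing pairs of blocks.

For $T>0$, define
\[
\mathcal A_T=\min\Big\{\int_0^T\Big(V_t(\gamma)+\frac12|\gamma'|^2\Big)du\ \Big|\ \gamma\in H^1([0,T];\R^d),\ \gamma(0)=0\Big\}.
\]

\begin{proposition}\label{prop:lower}
For all $h,T>0$ and $\beta=2T/\sqrt h$, we have
\[
\log\tau(e^{\beta s(t)})\ge\frac{2T}{h}\mathcal A_T .
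\]
Moreover, $\liminf_{T\to\infty}\mathcal A_T\ge\sqrt2\,L(t)$.
\end{proposition}

\begin{proof}
The functional is continuous, convex and coercive, so it has a minimizer $\gamma$. Put $f_k(u)=t_k^2e^{-2\langle v_k,\gamma(u)\rangle}$. The Euler--Lagrange equation is
\begin{equation}\label{eq:EL}
\gamma''=-2\sum_kf_kv_k,\qquad\gamma(0)=0,\quad\gamma'(T)=0 .
\end{equation}
In particular, $\gamma'(u)=2\sum_kv_k\int_u^Tf_k$.

Regard $(k,\xi,u)\in[d]\times(\R/2T\mathbb Z)\times[0,T]$ as a chord of color $k$ with endpoints $\xi$ and $\xi+u$. Let $\nu=h^{-1}t_k^2\,d\xi\,du$. The chords of color $k$ have total mass $t_k^2\beta^2/2$. After normalization, the unordered endpoints of a chord are two independent uniform points, so $m$ independent chords induce a uniform pair partition. Since $|\mathcal P_2(2m)|/(2m)!=1/(2^mm!)$, formula \eqref{eq:moments} gives
\[
\tau(e^{\beta s(t)})=\sum_{m\ge0}\frac1{m!}\int e^{-U}d\nu^{\otimes m},\qquad
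U=2h\sum_{\{i,j\}\text{ crossing}}\Lambda_{k_i,k_j}.
\]
Let $\mu=h^{-1}f_k(u)\,d\xi\,du$. Then $\nu=e^{\chi}\mu$ with $\chi=2\langle v_k,\gamma(u)\rangle$. Let $\Xi$ be a Poisson process of intensity $\mu$, and let $|\mu|$ be the total mass. By Jensen's inequality,
\[
\log\tau(e^{\beta s(t)})=|\mu|+\log\E\exp\Big(\sum_{\Xi}\chi-U(\Xi)\Big)\ge|\mu|+\int\chi\,d\mu-\E U(\Xi).
\]
By \eqref{eq:EL} and integration by parts,
\[
|\mu|=\frac{2T}h\int_0^TV_t(\gamma),\qquad
\int\chi\,d\mu=-\frac{2T}h\int_0^T\langle\gamma'',\gamma\rangle=\frac{2T}h\int_0^T|\gamma'|^2 .
\]
Two uniformly placed chords with arc lengths $u,u'\le T$ cross with probability $\min(u,u')/T$. Therefore
\begin{align*}
\E U(\Xi)&=h\Big(\frac{2T}h\Big)^2\sum_{i,j}\Lambda_{i,j}\iint f_i(u)f_j(u')\frac{\min(u,u')}T\,du\,du'\\
&=\frac{4T}h\int_0^T\Big|\sum_kv_k\int_u^Tf_k\Big|^2du=\frac{2T}h\int_0^T\frac12|\gamma'|^2 .
\end{align*}
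Combining the three terms proves the first claim.

For the second claim, note that $V_t+\frac12|\gamma'|^2\ge\sqrt{2V_t}\,|\gamma'|$, and that $V_t(\gamma(u))\le\mathcal A_T/T$ for some $u\in[0,T]$. Lemma~\ref{lem:paths}(1) gives $L(t)\le\mathcal A_T/\sqrt2+C_\Lambda\sqrt{\mathcal A_T/T}$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:q}]
We have $\|s(t)\|\ge\beta^{-1}\log\tau(e^{\beta s(t)})\ge\mathcal A_T/\sqrt h$. Letting $T\to\infty$ gives the lower bound.

For the upper bound, fix $p$ and let $F(t)=\|\Pi s(t)\Pi\|$. Let $\Phi$ be a top unit eigenvector, and let $a=\sum_kt_kl_k^*$. Since
\[
aa^*-a^*a=|t|^2-\sum_{i,j}(1-q_{i,j})t_it_j\,l_jl_i^*,
\]
Lemma~\ref{lem:virial} gives $\sum_{i,j}(1-q_{i,j})t_it_j\langle l_j^*\Phi,l_i^*\Phi\rangle\le|t|^2$. Now $1-q_{i,j}=2h\Lambda_{i,j}+O(h^2)$ and $\|l_k\|^2\le C/h$. Hence
\[
2h\Big\|\sum_kt_k\,v_k\otimes l_k^*\Phi\Big\|^2\le(1+Ch)|t|^2 .
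\]
Take $\gamma$ as in Lemma~\ref{lem:paths}(2), and apply this inequality with $t^{\gamma(u)}$ in place of $t$. By \eqref{eq:HF},
\[
\Big|\frac d{du}F(t^{\gamma(u)})\Big|
=2\Big|\operatorname{Re}\sum_kt_k^{\gamma(u)}\langle v_k,\gamma'\rangle\langle\Phi,l_k^*\Phi\rangle\Big|
\le\sqrt{\frac{2(1+Ch)}h}\,\sqrt{V_t(\gamma)}\,|\gamma'| .
\]
At the endpoint, $F(t^{\gamma(1)})\le C\eta/\sqrt h$. Integrate over $[0,1]$, let $\eta\to0$, and then let $p\to\infty$.
\end{proof}

Theorem~\ref{thm:q} exhibits $L$ as a pointwise limit of norms, comparable to each of them. Thus $L$ is a norm, and it is the support function of $K_\Lambda$.

\section{The joint numerical range}

\begin{proof}[Proof of Theorem~\ref{thm:body}]
We start with (3). Let $\bar v=|t|^{-2}\sum_kt_k^2v_k$, which is nonzero. Jensen's inequality gives $\sqrt{V_t(x)}\ge|t|e^{-\langle\bar v,x\rangle}$, so along any path
\[
\sqrt{V_t(\gamma)}\,|\gamma'|\ge\frac{|t|}{|\bar v|}\Big|\frac d{du}e^{-\langle\bar v,\gamma\rangle}\Big| .
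\]
By Lemma~\ref{lem:paths}(2), $L(t)\ge|t|/|\bar v|$, which is the stated bound. Under the additional assumption, $\langle v_k,\bar v\rangle=|\bar v|^2$ whenever $t_k\neq0$. The ray in direction $\bar v$ then has length $|t|/|\bar v|$.

For (4), let $p$ be a minimizer. Then $\bar v=\sum_kp_kv_k$ is the point of least norm in the convex hull of the $v_k$, so $\langle v_k,\bar v\rangle\ge|\bar v|^2$ for all $k$. The ray in direction $\bar v$ shows that $L(t)\le|t|/|\bar v|$ for all $t$. By (3), equality holds for $t_k=\sqrt{p_k}$. Finally, $\max_{z\in K_\Lambda}|z|=\max_{|t|=1}L(t)$.

For (1), note that $D(x)=L(t^x)$ is the distance from $x$ to infinity in the metric $V_t|dx|^2$, and that $\nabla D(0)=-\sum_kt_k\partial_kL(t)\,v_k$. Joining $0$ to $x$ by a segment gives $|D(x)-D(0)|\le(|t|+o(1))|x|$ as $x\to0$. Every path from $0$ to infinity meets the sphere $|x|=\epsilon$, so
\[
D(0)\ge(|t|-o(1))\epsilon+\min_{|x|=\epsilon}D(x).
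\]
Together these give $|\nabla D(0)|=|t|$, which is \eqref{eq:eikonal}.

For (2), the body determines $L$, and $\Lambda_{k,k}=L(e_k)^{-2}$ by (3), where $e_k$ is the $k$-th basis vector. To find an off-diagonal entry we may assume $d=2$, by Lemma~\ref{lem:paths}. Choose a point of differentiability with $t_1,t_2>0$. Since $L$ is a norm, $|\partial_kL|\le\Lambda_{k,k}^{-1/2}$. If one of the two partial derivatives vanished, the left side of \eqref{eq:eikonal} would be at most $\max(t_1^2,t_2^2)<|t|^2$. Hence both are nonzero, and \eqref{eq:eikonal} can be solved for $\Lambda_{1,2}$.
\end{proof}

\begin{example}
Let all lengths equal $r$, and let $G$ be a regular graph of degree $\Delta$ on $[d]$. Suppose that $|A_i\cap A_j|/n$ tends to $\theta$ for adjacent $i,j$, and to $0$ for the other pairs $i\neq j$. Overlap patterns of this kind are used in \cite{LS26} to model $\varepsilon$-freeness. Theorems~\ref{thm:main} and~\ref{thm:body}(3) give
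\[
\lmax(H_1+\dots+H_d)\sim\frac{d}{\sqrt{1+\theta\Delta}}\cdot\frac{\sqrt{2n}}r .
\]
\end{example}

\begin{example}
Let all $A_k$ coincide, and let $r_k/r\to\kappa_k>0$. Then the $v_k$ are parallel, and
\[
L_\Lambda(t)=\int_0^\infty\Big(\sum_kt_k^2e^{-2\kappa_ku}\Big)^{1/2}du .
\]
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:half}, assuming Theorem~\ref{thm:main}]
Here $\Lambda_{1,1}=\Lambda_{2,2}=1$ and $\Lambda_{1,2}=\theta$. The function $g(\epsilon)=L(1,\epsilon)$ is convex and even, and $g(0)=1$. Since $K_\Lambda$ is invariant under sign changes of the coordinates,
\begin{equation}\label{eq:phi}
\phi_\theta(\delta):=\max\{z_2\mid z\in K_\Lambda,\ z_1\ge1-\delta\}=\inf_{\epsilon>0}\frac{g(\epsilon)-1+\delta}\epsilon .
\end{equation}
This function is concave, hence continuous on $(0,1)$. The asserted convergence therefore follows from the Hausdorff convergence in Theorem~\ref{thm:main}.

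By homogeneity, for almost every $\epsilon>0$ the norm $L$ is differentiable at $(1,\epsilon)$, with gradient $(g-\epsilon g',g')$. With $G=g^2-1$, equation \eqref{eq:eikonal} becomes
\begin{equation}\label{eq:ode}
G-(1-\theta)\epsilon G'=\epsilon^2\big(1-2(1-\theta)(g')^2\big).
\end{equation}
Divide by $\epsilon$ and let $\epsilon\to0$. We get $2\theta g'(0+)=0$, so $g'(0+)=0$, and the right side of \eqref{eq:ode} is $\epsilon^2(1+o(1))$.

If $\theta=1$, then $G=\epsilon^2$. Otherwise put $\nu=1/(1-\theta)$. Then
\[
(\epsilon^{-\nu}G)'=-\nu\,\epsilon^{1-\nu}(1+o(1))\qquad(\epsilon\to0).
\]
If $\nu<2$, the right side is integrable, so $\epsilon^{-\nu}G$ has a finite limit at $0$. This limit is positive, because $\epsilon^{-\nu}G$ is nonnegative and strictly decreasing near $0$. If $\nu\ge2$, integration gives the leading term directly. Since $G\sim2(g-1)$, we obtain, for some $c\in(0,\infty)$,
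\[
g(\epsilon)-1\sim
\begin{cases}
c\,\epsilon^{1/(1-\theta)}, & 0<\theta<1/2,\\
\epsilon^2\log(1/\epsilon), & \theta=1/2,\\
\epsilon^2/(4\theta-2), & 1/2<\theta\le1 .
\end{cases}
\]
The function $(g(\epsilon)-1)/\epsilon$ is positive and nondecreasing, and it tends to $0$ with $\epsilon$. So for small $\delta$ the infimum in \eqref{eq:phi} is determined by small $\epsilon$, and we may insert these asymptotics. Minimizing in $\epsilon$ gives the three formulas.
\end{proof}

\section{SYK Models}

Let $A=\bigcup_kA_k$. We realize the fermions $\psi_x$, $x\in A$, on $\mathbb C^N$ with $N\le2^{dn}$, and write $\tr$ for the normalized trace. Each $\Gamma_R$ is a self-adjoint unitary, and
\[
\Gamma_R\Gamma_S=(-1)^{|R\cap S|}\Gamma_S\Gamma_R .
\]
Fix $t\ne0$, and write $H=H(t)$ and $L=L_\Lambda$. Until Section~\ref{sec:end} the couplings are Gaussian.

We first record a concentration estimate, which for one system is \cite[Lemma 2.1]{He26}. For $I\subset A_k$ with $|I|=r_k-1$, the operators $\Gamma_{I\cup\{x\}}$, $x\in A_k\setminus I$, anticommute. Hence the squares of their expectations in any state add up to at most $1$. Averaging over $I$ gives
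\[
\binom n{r_k}^{-1}\sum_R(\Tr\sigma\Gamma_R)^2\le\frac1{n-r_k+1}.
\]
Thus, for large $n$, $\lmax(H)$ is a Lipschitz function of the couplings with constant $|t|\sqrt{2/n}$. By Gaussian concentration,
\begin{equation}\label{eq:conc}
\E e^{\beta(\lmax(H)-\E\lmax(H))}\le e^{\beta^2|t|^2/n}\qquad(\beta\in\R).
\end{equation}

\subsection{The lower bound}
The first key lemma extends the computation of crossing weights in \cite{LS26} to diagrams of growing size.

\begin{lemma}\label{lem:cluster}
There are absolute constants $c,C>0$ with the following property. Let $E$ be the edge set of a simple graph on $[m]$, and let $k_1,\dots,k_m\in[d]$ satisfy $\ell:=\sum_ir_{k_i}\le cn$. Let the $R_i$ be independent and uniform among the $r_{k_i}$-subsets of $A_{k_i}$. Then
\[
\E\,(-1)^{\sum_{\{i,j\}\in E}|R_i\cap R_j|}=\exp\Big(-2h\sum_{\{i,j\}\in E}\Lambda^{(n)}_{k_i,k_j}+\vartheta\Big)
\]
for a real number $\vartheta$ with $|\vartheta|\le C\ell^3/n^2$.
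\end{lemma}

\begin{proposition}\label{prop:SYKlower}
We have $\liminf_n\sqrt{h/2}\;\E\lmax(H)\ge L(t)$.
\end{proposition}

\begin{proof}
Fix $T$. Put $\beta=2T/\sqrt h$ and $m_0=6eT^2|t|^2/h$, and let $s(t)$ be as in Section 2. By Wick's formula, $\E\tr H^{2m}$ is given by \eqref{eq:moments}, with the product of the $q_{k_i,k_j}$ replaced by the expectation in Lemma~\ref{lem:cluster} for $E=E(\pi)$.

For $m\le m_0$ we have $\ell=O(n/r)$, so $\vartheta=O(1/(rh))=o(1/h)$. There are $O(h^{-2})$ crossings, so replacing $\Lambda^{(n)}$ by $\Lambda$ also changes the exponent by $o(1/h)$. All terms are positive, and hence
\[
\E\tr H^{2m}=e^{o(1/h)}\tau(s(t)^{2m})\qquad\text{uniformly for }m\le m_0 .
\]
For $m>m_0$,
\[
\frac{\beta^{2m}}{(2m)!}\tau(s(t)^{2m})\le\frac{(2T^2|t|^2/h)^m}{m!}\le3^{-m}.
\]
Since $\tau(e^{\beta s(t)})\ge1$, the terms with $m\le m_0$ make up at least half of $\tau(e^{\beta s(t)})$. The odd moments of $H$ vanish and the even ones are nonnegative. So Proposition~\ref{prop:lower} gives
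\[
\log\E e^{\beta\lmax(H)}\ge\log\E\tr e^{\beta H}\ge\frac{2T}h\mathcal A_T+o(1/h).
\]
As $\beta^2/n=o(1/h)$, the bound \eqref{eq:conc} yields $\liminf_n\sqrt h\,\E\lmax(H)\ge\mathcal A_T$. Now let $T\to\infty$.
\end{proof}

\subsection{The upper bound}
Let $\mathcal E$ be the set of pairs $\alpha=(k,R)$ occurring in \eqref{eq:model}, and write $R_\alpha=R$. Let $\K$ be the $L^2$ space of $\mathbb C^N$-valued functions of the Gaussian couplings, graded by Hermite degree. The operators $b_\alpha=\partial/\partial J_\alpha$ satisfy $b_\alpha+b_\alpha^*=J_\alpha$ and $[b_\alpha,b_{\alpha'}^*]=\delta_{\alpha,\alpha'}$. Following \cite{BKM26}, put $c_\alpha=b_\alpha\Gamma_{R_\alpha}$. Then
\begin{equation}\label{eq:c}
c_\alpha c_{\alpha'}^*=\delta_{\alpha,\alpha'}+(-1)^{|R_\alpha\cap R_{\alpha'}|}c_{\alpha'}^*c_\alpha,
\qquad
\sum_\alpha\|c_\alpha\Phi\|^2\le p\|\Phi\|^2\quad(\Phi\in\K_{\le p}).
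\end{equation}
For weights $w\in\R^{\mathcal E}$ and $I\subset A$, define
\[
a_I(w)=\sum_{\alpha:\,I\subset R_\alpha}w_\alpha c_\alpha,\qquad a(w)=a_\emptyset(w),\qquad a_x(w)=a_{\{x\}}(w).
\]
The operator $a(w)+a(w)^*$ is multiplication by $H_w=\sum_\alpha w_\alpha J_\alpha\Gamma_{R_\alpha}$. We use two seminorms on the weights:
\[
F(w)=\|\Pi H_w\Pi\|,\qquad
\mathcal R(w)=\sup_{\Phi\in\K_{\le p},\,\|\Phi\|=1}\Big(\sum_{|I|\ge2}2^{|I|}\|a_I(w)\Phi\|^2\Big)^{1/2}.
\]
The reflection $J_\alpha\mapsto-J_\alpha$ induces a unitary which preserves degrees and changes the sign of $c_\alpha$ alone. Thus both seminorms are invariant under sign changes of the coordinates. By convexity, they are nondecreasing in each $|w_\alpha|$.

The power $H_w^p$ maps constant functions into $\K_{\le p}$, so $\E\tr H_w^{2p}\le F(w)^{2p}$. Consequently
\begin{equation}\label{eq:toF}
\E\lmax(H_w)\le N^{1/(2p)}F(w)\le2^{dn/(2p)}F(w).
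\end{equation}

Let $\omega^{(k)}$ be the weight which equals $\binom n{r_k}^{-1/2}$ on the pairs $(k,R)$ and vanishes on all other pairs. Here is the second key lemma.

\begin{lemma}\label{lem:remainder}
There are absolute constants $c,C>0$ such that, if $r_k\ge C$, $r_k^2\le cn$ and $p\ge n$, then
\[
\mathcal R(\omega^{(k)})^2\le C\,\frac{r_k^2}n\cdot\frac pn .
\]
\end{lemma}

\begin{proposition}\label{prop:SYKupper}
We have $\limsup_n\sqrt{h/2}\;\E\lmax(H)\le L(t)$.
\end{proposition}

\begin{proof}
Let $w=\sum_kt_k\omega^{(k)}$, so that $H_w=H$. Take $p=\lceil n/\sqrt h\rceil$. Then $n/p\to0$ and $hp/n\to0$. By \eqref{eq:toF} it suffices to bound $F(w)$.

\emph{Step 1: a gradient bound.}
For $y\in\R^A$, put $y(R)=\sum_{x\in R}y_x$ and $w^y_\alpha=w_\alpha e^{-y(R_\alpha)}$. We only use $y$ with $\|y\|_\infty\le C_0/r$, where $C_0$ does not depend on $n$. For such $y$, the sums $y(R_\alpha)$ are bounded. By monotonicity, the triangle inequality and Lemma~\ref{lem:remainder}, there is a sequence $\delta_n\to0$ with $\mathcal R(w^y)^2\le\delta_n$ for all these $y$.

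Let $\Phi$ be a top unit eigenvector of $\Pi H_{w^y}\Pi$. We have $(-1)^{|R\cap S|}=\sum_{I\subset R\cap S}(-2)^{|I|}$. Hence Lemma~\ref{lem:virial} and \eqref{eq:c} give
\[
0\le\|a(w^y)^*\Phi\|^2-\|a(w^y)\Phi\|^2=|w^y|^2+\sum_{I\ne\emptyset}(-2)^{|I|}\|a_I(w^y)\Phi\|^2 .
\]
Therefore $2\sum_x\|a_x(w^y)\Phi\|^2\le|w^y|^2+\delta_n$. Along a Lipschitz path $y(u)$, formula \eqref{eq:HF} and the Cauchy--Schwarz inequality now give
\begin{equation}\label{eq:grad}
\Big|\frac d{du}F(w^{y})\Big|=2\Big|\operatorname{Re}\sum_xy_x'\langle\Phi,a_x(w^y)\Phi\rangle\Big|\le\sqrt2\,|y'|\sqrt{|w^y|^2+\delta_n}.
\end{equation}

\emph{Step 2: lifting a path.}
Fix $\eta>0$ and take $\gamma$ as in Lemma~\ref{lem:paths}(2). Write $\gamma(u)=\sum_kz_k(u)v_k$, with $z$ Lipschitz and $z(0)=0$, and put
\[
y(u)=\frac1h\sum_kz_k(u)\frac{r_k}n\mathbf 1_{A_k}.
\]
Then $\|y(u)\|_\infty=O(1/r)$, and $h|y'|^2=\langle z',\Lambda^{(n)}z'\rangle\to|\gamma'|^2$.

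Let $R$ be a uniform $r_k$-subset of $A_k$. The random variable $y(R)$ is bounded. Its variance is at most $r_k\|y\|_\infty^2=O(1/r)$, and its mean is $(\Lambda^{(n)}z)_k\to\langle v_k,\gamma\rangle$. It follows that $|w^{y(u)}|^2\to V_t(\gamma(u))$, uniformly in $u$. Integrating \eqref{eq:grad}, we get
\[
\sqrt{h/2}\,\big(F(w)-F(w^{y(1)})\big)\le\len_t(\gamma)+o(1)\le L(t)+\eta+o(1).
\]

\emph{Step 3: the endpoint.}
Continue along the segment from $y(1)$ to $y(1)+\mathbf 1_A/r$, whose length is at most $\sqrt{dn}/r=\sqrt{d/h}$. Along it all weights decrease in absolute value. At its end, each has been multiplied by at most $e^{-\kappa}$, where $\kappa=\min_kr_k/r\to\min_k\sqrt{\Lambda_{k,k}}>0$. By monotonicity and \eqref{eq:grad},
\[
(1-e^{-\kappa})F(w^{y(1)})\le\sqrt{2d/h}\,(\eta+o(1)).
\]
Thus $\limsup_n\sqrt{h/2}\,F(w)\le L(t)+C\eta$, with $C$ depending only on $\Lambda$. Let $\eta\to0$.
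\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:end}
Note that $\sqrt{h/2}=r/\sqrt{2n}$. For Gaussian couplings, Propositions~\ref{prop:SYKlower} and~\ref{prop:SYKupper} give convergence of the expectation. Then \eqref{eq:conc} and the Borel--Cantelli lemma give almost sure convergence.

For general couplings we use Lindeberg's replacement method. The function $\mathcal F=n^{-1}\log\tr e^{nH}$ satisfies $|\mathcal F-\lmax(H)|\le d$. Duhamel's formula and H\"older's inequality for traces give
\[
|\partial^j\mathcal F/\partial J_\alpha^j|\le Cn^{j-1}|w_\alpha|^j,\qquad j=1,2,3,
\]
where $w=\sum_kt_k\omega^{(k)}$. Let $\varphi$ be bounded with three bounded derivatives. Replacing the couplings one at a time by Gaussians changes $\E\varphi(\sqrt h\,\mathcal F)$ by at most
\[
Cn^2\sum_\alpha|w_\alpha|^3\le Cn^2\max_k\binom n{r_k}^{-1/2}\longrightarrow0 .
\]
This proves convergence in probability for each $t$.

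Finally, the Hausdorff distance between convex bodies is the uniform distance between their support functions on the unit sphere. Convergence at the points $\pm e_k$ bounds the Lipschitz constants of the rescaled support functions. Convergence on finite nets then gives uniform convergence. \qed

\section{Proofs of technical lemmas and comments}

\subsection{Proof of Lemma~\ref{lem:cluster}}
For one system, a tree estimate of this type is used in \cite{He26}. We give the argument for arbitrary overlaps.

Let $X_1,\dots,X_\ell$ be independent. For each vertex $i\in[m]$, let $r_{k_i}$ of them be attached to $i$ and be uniform on $A_{k_i}$. Given symmetric coefficients $c_{\alpha,\alpha'}\in[0,2]$ and $W\subset[\ell]$, put
\[
Z(W)=\E\prod_{\{\alpha,\alpha'\}\subset W}\big(1-c_{\alpha,\alpha'}\mathbf 1_{X_\alpha=X_{\alpha'}}\big).
\]
Expand the product as a sum over graphs on $W$, and separate the component $B$ of a fixed $\alpha\in W$. This gives
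\begin{equation}\label{eq:rec}
Z(W)=\sum_{B:\ \alpha\in B\subset W}\zeta(B)Z(W\setminus B),
\end{equation}
where $\zeta(\{\alpha\})=1$ and
\[
\zeta(B)=\Prob(X_{\alpha'}\text{ is constant on }\alpha'\in B)\sum_{G\text{ connected on }B}\ \prod_{e\in G}(-c_e).
\]
Penrose's tree-graph inequality \cite{Pe67} states that, when $|1-c_e|\le1$ for all $e$, the last sum is bounded in absolute value by the sum of $\prod|c_e|$ over spanning trees. For $|B|=j$ the probability is at most $n^{1-j}$. Put $\delta=2e\ell/n$, and choose $c$ so that $\delta\le1/8$. By Cayley's formula,
\[
\sum_{B\ni\alpha,\ |B|=j}|\zeta(B)|\le\frac{\ell^{j-1}}{(j-1)!}\,j^{j-2}\Big(\frac2n\Big)^{j-1}\le\delta^{j-1}.
\]

We claim that $Z(W)>0$ and $|Z(W)/Z(W\setminus\{\alpha\})-1|\le4\delta$. Assume this for smaller sets. Then $0<Z(W\setminus B)/Z(W\setminus\{\alpha\})\le2^{|B|-1}$. By \eqref{eq:rec}, the ratio in the claim differs from $1$ by at most $\sum_{j\ge2}(2\delta)^{j-1}\le4\delta$. This proves the claim by induction.

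Inserting the claim into \eqref{eq:rec} once more gives
\[
\frac{Z(W)}{Z(W\setminus\{\alpha\})}=1-\sum_{\alpha'\in W\setminus\{\alpha\}}c_{\alpha,\alpha'}\Prob(X_\alpha=X_{\alpha'})+O(\delta^2).
\]
Taking logarithms and adding the indices one at a time, we obtain
\begin{equation}\label{eq:logZ}
\log Z([\ell])=-\sum_{\alpha<\alpha'}c_{\alpha,\alpha'}\Prob(X_\alpha=X_{\alpha'})+O(\ell^3/n^2).
\end{equation}

Now take $c_{\alpha,\alpha'}=1$ for variables attached to the same vertex, $c_{\alpha,\alpha'}=2$ for variables attached to adjacent vertices, and $c_{\alpha,\alpha'}=0$ otherwise. Let $Z_0$ be the same quantity with the $2$'s replaced by $0$. Then $Z_0$ is the probability that the variables at each vertex are distinct. Conditioned on this event they form the sets $R_i$, so $Z([\ell])/Z_0$ is the expectation in the lemma. Apply \eqref{eq:logZ} to the numerator and to the denominator. Each edge $\{i,j\}$ contributes
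\[
-2r_{k_i}r_{k_j}|A_{k_i}\cap A_{k_j}|/n^2=-2h\Lambda^{(n)}_{k_i,k_j},
\]
and the lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:remainder}}
Only one system is involved, so in this proof we write
\[
A=A_k,\qquad r=r_k,\qquad h=r^2/n,\qquad\rho=r/n,\qquad c_R=c_{(k,R)},\qquad a_I=a_I(\omega^{(k)}).
\]
We assume that $r$ is large and $h$ is small, and $C$ denotes absolute constants. Note that $n\rho^2=h$. For $\Phi\in\K_{\le p}$, put
\[
B_j(\Phi)=\sum_{|I|=j}\|a_I\Phi\|^2,\qquad M=\sup_{\Phi\in\K_{\le p},\,\|\Phi\|=1}B_1(\Phi).
\]
We first reduce the lemma to the bound $M\le Cp/n$, and then prove this bound.

\subsubsection{Reduction to $M$}
Let $R$ be a uniform $r$-subset of $A$, and let $f(R)=\binom nr^{1/2}c_R\Phi$. Write $\hat f(I)=\E[f(R)\mathbf 1_{I\subset R}]$. Then $a_I\Phi=\hat f(I)$, and $\|f\|^2:=\E\|f(R)\|^2\le p\|\Phi\|^2$ by \eqref{eq:c}.

We recall the spectral decomposition of the Johnson scheme \cite[Chapter 6]{GM16}. The functions on $r$-subsets split orthogonally as $E_0\oplus\dots\oplus E_r$, where $E_0\oplus\dots\oplus E_i$ is spanned by the functions $\mathbf 1_{I\subset R}$ with $|I|\le i$. The matrix with entries $\binom{|R\cap S|}{j}$ acts on $E_i$ as the scalar $\binom{r-i}{j-i}\binom{n-i-j}{r-j}$ if $i\le j$, and as $0$ if $i>j$. Writing $f=\sum_if_i$ accordingly, we get
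\[
B_j(\Phi)=\sum_{i\le j}\mu_{j,i}\|f_i\|^2,\qquad
\mu_{j,i}=\frac{\binom{r-i}{j-i}\binom{n-i-j}{r-j}}{\binom nr}\le\frac{\rho^ih^{j-i}}{(j-i)!}.
\]
Also $\mu_{1,0}=h$ and $\mu_{1,1}\ge\rho/2$. For $j_0\in\{2,3\}$ it follows that
\begin{equation}\label{eq:tail}
\begin{split}
\sum_{j\ge j_0}j2^jB_j(\Phi)&\le C\big(h^{j_0}\|f_0\|^2+\rho h^{j_0-1}\|f_1\|^2+\rho^2\|f\|^2\big)\\
&\le C\big(h^{j_0-1}M+\rho^2p\big)\|\Phi\|^2 .
\end{split}
\end{equation}
Since $\rho^2p=hp/n$, the case $j_0=2$ shows that it suffices to prove $M\le Cp/n$.

\subsubsection{Pairs of fermions}
Put $a_z^\circ=a_z-\rho a$. Since $\sum_za_z=ra$, we have
\begin{equation}\label{eq:centered}
\sum_za_z^\circ=0,\qquad\sum_z\|a_z^\circ\Phi\|^2=B_1(\Phi)-h\|a\Phi\|^2 .
\end{equation}
In particular, $h\|a\Phi\|^2\le B_1(\Phi)$. Put $a_{y,z}=a_{\{y,z\}}$ for $y\ne z$, and $a_{y,y}=0$. We compare $a_{y,z}$ with $a^0_{y,z}=\rho(a_y+a_z^\circ)$. By \eqref{eq:centered},
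\begin{equation}\label{eq:a0}
\sum_{y,z}\|a^0_{y,z}\Phi\|^2\le2hM\|\Phi\|^2 .
\end{equation}
We claim that
\begin{equation}\label{eq:pairs}
\sum_{y,z}\|(a_{y,z}-a^0_{y,z})\Phi\|^2\le\eta\|\Phi\|^2,\qquad\eta=C(\rho^2p+M/n).
\end{equation}

To see this, let $g=f_0+f_1$. Then $\hat g(I)=\hat f(I)$ for $|I|\le1$, and
\[
\sum_{|I|=2}\|\hat f(I)-\hat g(I)\|^2=\mu_{2,2}\|f_2\|^2\le\rho^2p\|\Phi\|^2 .
\]
We can write $g(R)=\sum_{x\in R}\phi_x$ for some vectors $\phi_x$. Put $\bar\phi=\sum_{x\in A}\phi_x$, and let $\pi_j$ be the probability that $R$ contains a given $j$-set. For $y\neq z$,
\[
\hat g(\emptyset)=\pi_1\bar\phi,\qquad
\hat g(\{y\})=(\pi_1-\pi_2)\phi_y+\pi_2\bar\phi,\qquad
\hat g(\{y,z\})=(\pi_2-\pi_3)(\phi_y+\phi_z)+\pi_3\bar\phi .
\]
Eliminating the $\phi_x$ gives
\[
\hat g(\{y,z\})=\frac{r-1}{n-2}(a_y+a_z)\Phi-\frac{r(r-1)}{(n-1)(n-2)}a\Phi .
\]
The two coefficients are $\rho+O(1/n)$ and $\rho^2+O(\rho/n)$. Hence
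\[
\sum_{y\ne z}\|\hat g(\{y,z\})-a^0_{y,z}\Phi\|^2\le C\big(B_1(\Phi)/n+\rho^2\|a\Phi\|^2\big)\le CB_1(\Phi)/n .
\]
The terms with $y=z$ contribute at most $4\rho^2B_1(\Phi)\le4B_1(\Phi)/n$. This proves \eqref{eq:pairs}.

\subsubsection{Estimate for $M$}
Each $\psi_x$ is unitary and preserves degrees. So the map $\Phi\mapsto(\psi_xa_x\Phi)_{x\in A}$ on $\K_{\le p}$ has norm $\sqrt M$. Passing to its adjoint, we find $\Phi_x\in\K_{\le p}$ with $\sum_x\|\Phi_x\|^2=1$ and
\[
M\le\Big\|\sum_x(\psi_xa_x)^*\Phi_x\Big\|^2 .
\]
For $x\in R$ and $y\in S$, the operators $P=\psi_x\Gamma_R$ and $Q=\psi_y\Gamma_S$ are odd monomials, supported on $R\setminus\{x\}$ and $S\setminus\{y\}$. Thus
\[
PQ^*=-(-1)^{|(R\setminus\{x\})\cap(S\setminus\{y\})|}\,Q^*P .
\]
We expand the squared norm, move the annihilation operators to the right, and expand the sign over subsets $I$ as before. This gives
\begin{equation}\label{eq:M}
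M\le\binom nr^{-1}\sum_R\Big\|\sum_{x\in R}\psi_x\Phi_x\Big\|^2-\sum_{j\ge0}(-2)^j\Sigma_j,
\end{equation}
where
\[
\Sigma_j=\sum_{x,y}\ \sum_{I\subset A\setminus\{x,y\},\,|I|=j}\big\langle\psi_ya_{I\cup\{y\}}\Phi_x,\ \psi_xa_{I\cup\{x\}}\Phi_y\big\rangle .
\]
Each $\Sigma_j$ is real, by symmetry in $x$ and $y$. By the Cauchy--Schwarz inequality, the first term in \eqref{eq:M} is at most $r\rho=h$, and $|\Sigma_j|\le(j+1)\sum_xB_{j+1}(\Phi_x)$. Using \eqref{eq:tail} with $j_0=3$, we obtain
\begin{equation}\label{eq:Sigma}
|\Sigma_0|\le M,\qquad\sum_{j\ge2}2^j|\Sigma_j|\le C(h^2M+\rho^2p).
\end{equation}

It remains to estimate $\Sigma_1=\sum_{x,y,z}\langle\psi_ya_{y,z}\Phi_x,\psi_xa_{x,z}\Phi_y\rangle$ from above. By \eqref{eq:a0} and \eqref{eq:pairs}, replacing both pair operators by the corresponding $a^0$ changes this sum by at most $2\sqrt{2hM\eta}+\eta$. After the replacement the cross terms vanish, because $\sum_za_z^\circ=0$. What is left is
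\[
h\Sigma_0+\rho^2\sum_z\sum_{x,y}\langle\psi_ya_z^\circ\Phi_x,\psi_xa_z^\circ\Phi_y\rangle .
\]
For arbitrary vectors $\xi_x$, the anticommutation relations give
\[
\sum_{x,y}\langle\psi_y\xi_x,\psi_x\xi_y\rangle=2\sum_x\|\xi_x\|^2-\Big\|\sum_x\psi_x\xi_x\Big\|^2\le2\sum_x\|\xi_x\|^2 .
\]
We apply this with $\xi_x=a_z^\circ\Phi_x$ and use \eqref{eq:centered}. This gives
\[
\Sigma_1\le h\Sigma_0+2\rho^2M+2\sqrt{2hM\eta}+\eta .
\]
Insert this bound and \eqref{eq:Sigma} into \eqref{eq:M}. Since $-(1-2h)\Sigma_0\le(1-2h)M$ and $4\sqrt{2hM\eta}\le hM/2+16\eta$, we get
\[
\frac32hM\le h+C\rho^2p+C\Big(h^2+\rho^2+\frac1n\Big)M .
\]
The last bracket equals $h(h+n^{-1}+r^{-2})$, so the last term can be absorbed into the left side. Hence $M\le C(1+p/n)\le Cp/n$, which completes the proof. \qed

\subsection{Comments and further questions}
Positivity of $\Lambda$ is used in two ways. Its entries are nonnegative, so a ray to infinity of finite length exists. It is positive semidefinite, so Lemma~\ref{lem:virial} controls a Euclidean norm of the gradient. Overlapping SYK models satisfy both conditions automatically. For other crossing weights, phase transitions are predicted in \cite{BBJM24}, and our argument does not apply.

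Theorem~\ref{thm:main} is restricted to a fixed number of systems and to even, comparable lengths with $1\ll r\ll\sqrt n$. We end with two questions.
\begin{enumerate}
\item What is the limit of $W_n$ when some of the lengths are odd? The crossing weights then have both signs, so the proof of Proposition~\ref{prop:lower} fails.
\item Does Theorem~\ref{thm:main} extend to a number of systems growing with $n$, such as all windows of $n$ consecutive fermions in a long chain?
\end{enumerate}

\end{document}
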